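# Publishing Log-Concave Correlated Data in Generic Orientation: Decoupling and Universal Independent Noise Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—Correlated attributes are often protected by independent noises, although the attacker estimates them jointly. In this paper, we ask which independent noises of bounded second moment minimize the disclosure probability of $N$ attributes at fine accuracy. The data may have any log-concave law, possibly confined to an affine subspace, placed in a uniformly random orientation. We prove a decoupling principle that reduces this problem to that of one Gaussian attribute, and we solve the reduced problem exactly. The solution is a one-parameter family of compactly supported densities, defined by a first-order differential equation, that runs from the uniform law to a Gaussian limit. For every such data law, i.i.d. noise from one member of the family minimizes the orientation-averaged disclosure gain within a factor $(N+1)^4$. For all but an exponentially small fraction of orientations, the same noise is optimal up to an arbitrarily small error in the exponent as $N$ grows, even against independent noises tailored to the orientation. For widely spread data with $\alpha N$ degrees of freedom, $0<\alpha<1$, every other fixed i.i.d. noise, including the uniform and the Gaussian, is exponentially worse on average.**

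***Index Terms*—Data privacy, correlated data, optimal noise, log-concavity, decoupling, integral geometry.**

## I. Introduction

The attributes of a record are rarely unrelated. Some satisfy exact equations, and others are statistically dependent. Noise, however, is often added to each attribute separately, for instance because different devices hold them. An attacker who knows the correlation can then use every published value to help estimate the others.

Sun, Zhao, He, Cheng and Quevedo [1] introduced $(\varepsilon,\delta)$-multi-dimensional data-privacy (MDDP) to measure this risk. Here $\delta$ is the probability that all attributes are recovered within accuracy $\varepsilon$. They asked how deterministic and probabilistic couplings change $\delta$, and which noise of given variance minimizes it. For deterministic couplings, they studied an attacker who estimates the free attributes one at a time and then solves for the rest. Against that attacker they found independent uniform noise to be optimal.

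A Bayes-optimal attacker changes the problem. If $N$ attributes are all equal, uniform noise of variance $\sigma^2$ reveals their value to within order $\sigma/N$, whereas Gaussian noise reveals it only to within order $\sigma/\sqrt N$. There are two main difficulties in general. 1) The disclosure probability is an $N$-dimensional integral of a maximum, and correlation prevents it from factorizing. 2) Independent noises form a non-convex class that is not closed under rotations, so they cannot be improved by averaging over rotations.

One might expect each correlation structure to need its own noise. We show that, for log-concave data in generic orientation and high dimension, a single parameter is enough. Our contributions concern the disclosure gain, which is the factor by which publication multiplies $\delta$ as $\varepsilon\to0$.

- We determine the orientation-averaged gain of any log-concave data under any independent log-concave noises, within a factor $(N+1)^2$. The noises enter only through their effect on one Gaussian attribute (Theorem 1).
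- We solve the resulting scalar problem over all densities with bounded second moment. Its solutions $f_\alpha$, $0<\alpha\le1$, are supported on $|z|\le\sigma\sqrt{1+2/\alpha}$ (Theorem 2).
- For every log-concave data law, we prove that i.i.d. noise from some $f_\alpha$ minimizes the averaged gain among independent noises within a factor $(N+1)^4$ (Theorem 3). For widely spread data with $d<N$ degrees of freedom, one can take $\alpha=d/N$ (Corollary 1).
- For large $N$ and most orientations, we show that knowing the orientation does not improve the optimal exponent (Theorem 4). For Gaussian data, we also bound the loss at a fixed accuracy (Corollary 2).

Section II discusses earlier work, and Section III formulates the problem. Section IV contains the privacy analysis and Section V the noise design. Section VI compares noise distributions, and Section VII concludes.

## II. Related Works

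The disclosure probability of one attribute was studied in [2], and uniform noise was shown to be optimal in [3]. The extension to correlated attributes is due to [1]. The logarithm of our gain is a continuous form of min-entropy leakage [4], and it is the maximal leakage [5] when the data are uniform on a set.

The closest optimality results are as follows. Issa, Esposito and Gastpar [6] bound maximal leakage for i.i.d. symmetric unimodal noise and show that the uniform law optimizes their bound. Pääkkönen [7] proves that uniform noise is the unique optimum for a scalar secret on an interval. That paper lists higher dimensions as open, and notes that non-uniform priors are solved only in discrete cases [8]. Other criteria include Fisher information [9] and mutual information [10]. We know of no earlier determination of the optimal exponent or noise for the problem studied here.

The term decoupling comes from Guo and Verdú [11], who reduced large random linear channels to scalar ones by the replica method. In high-dimensional regression, the best estimator for a given noise is known to depend on the ratio of parameters to observations [12]. Our reduction concerns the disclosure probability, holds for every $N$, and is proved geometrically.

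We use the log-concave projection of [13] and the functional quermassintegrals of [14], [15]. Lemma 3(i) is a functional version of the log-concavity of intrinsic volumes, due to Chevet and McMullen [16]. Lotz and Tropp [17] showed that a narrow range of indices dominates the formulas of integral geometry. For Gaussian noise and convex sets, the connection between our integral and intrinsic volumes goes back to Hadwiger and is developed in [18].

## III. Preliminaries and Problem Formulation

Let $B$ be the Euclidean unit ball of $\mathbb R^N$, $\omega_N$ its volume, and $Q=[-1,1]^N$. Log-concave functions are taken upper semicontinuous.

*Definition 1 (**Log-concave coupling**):* The data $X$ lie in an affine subspace $E\subseteq\mathbb R^N$ of dimension $d\ge1$ and have a log-concave density $p$ on $E$. We write $\bar p=p/\max p$, extended by zero off $E$. For $U\in SO(N)$, the density of $UX$ is denoted by $p_U$.

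This covers linear full couplings ($d<N$), probabilistic couplings such as all Gaussian laws, and convex range constraints. Generic orientation means that $U$ is uniformly distributed on $SO(N)$.

The published vector is $x^+=X+\theta$, with $\theta$ independent of $X$. Let $\mathcal N_\sigma$ be the class of product densities for $\theta$ with $\mathbb E\theta_i^2\le\sigma^2$ for all $i$. The factors need not be equal, symmetric or unimodal.

**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $L(p,f)$, $\bar L(p,f)$ | disclosure gain and its average over orientations |
| $h_f(s)$ | gain for one Gaussian attribute of variance $s^2$ |
| $m(k)$ | $k$-dimensional size of the data law |
| $f_\alpha$, $\Lambda(\alpha)$ | optimal scalar noise and optimal value |
| $L^*_\sigma(p)$ | optimal averaged gain, up to a polynomial factor |

### A. Attack Model

The attacker observes $x^+$ and knows the laws of the data and the noise, including the orientation. The disclosure probability is
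$$\delta_\varepsilon(p,f)=\sup_{\hat x}\Pr\{\|\hat x(x^+)-X\|_\infty\le\varepsilon\},$$
where $\hat x$ ranges over all estimators. This is the MDDP criterion for a Bayes-optimal attacker. Let $\delta_\varepsilon^0(p)$ be the same supremum over constant estimators.

### B. Privacy Definition

*Definition 2 (**Disclosure gain**):* For a noise density $f$, let
$$L(p,f)=\int_{\mathbb R^N}\operatorname*{ess\,sup}_{x\in E}\ \bar p(x)f(y-x)\,dy,\qquad \bar L(p,f)=\mathbb E_U L(p_U,f).$$

*Lemma 1:* $\delta_\varepsilon(p,f)/\delta^0_\varepsilon(p)\to L(p,f)$ as $\varepsilon\to0$.

*Proof:* Let $E_0$ be the linear space parallel to $E$, and let $V_\varepsilon$ be the $d$-volume of $E_0\cap\varepsilon Q$. Then
$$\int\sup_{a\in E}\int_{E_0\cap\varepsilon Q}p(a+z)f(y-a-z)\,dz\,dy\le\delta_\varepsilon(p,f)\le V_\varepsilon(\max p)L(p,f).\tag{1}$$
The left bound uses guesses from a countable dense subset of $E$. The right bound holds because, by Brunn's theorem, no section of $\varepsilon Q$ parallel to $E_0$ is larger than the central one. Lebesgue differentiation and Fatou's lemma give $\delta_\varepsilon/V_\varepsilon\to(\max p)L$. Similarly, $\delta^0_\varepsilon/V_\varepsilon\to\max p$. ■

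As a functional of $f\ge0$, the gain is monotone, sublinear and translation invariant. Adding further independent noise cannot increase it. For log-concave $f$, the essential supremum is a maximum for almost every $y$, and
$$L(p,f)\le L(p,f(\cdot/c))\le c^NL(p,f),\qquad c\ge1.\tag{2}$$
To see (2), move both modes to the origin and use $f(z/c)\ge f(z)$ and $\bar p(cx)\le\bar p(x)$.

### C. Problems of Interest

1) How does $\bar L(p,f)$ depend on the correlation?
2) Which $f\in\mathcal N_\sigma$ minimizes it?
3) Can a publisher who knows $U$ do substantially better?

## IV. Privacy Analysis for Log-Concave Couplings

### A. Reduction to Log-Concave Noise

We use the following facts from [13, Theorem 2.2 and Remark 2.3]. For a density $f$ with finite first moment, there is a unique log-concave density $\hat f$ that maximizes $\int f\log\hat f$, and the maximum is finite. Moreover, $\int\chi\hat f\le\int\chi f$ for every convex $\chi$.

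In particular, second moments do not increase. On $\mathbb R$, a finite second moment strictly decreases unless $\hat f=f$, since two laws in convex order with equal second moments coincide.

*Lemma 2:* For every log-concave coupling $p$, $L(p,\hat f)\le L(p,f)$. If $f$ is a product, this also holds with $\hat f$ taken to be the product of the projections of its factors.

*Proof:* Write $\hat f=e^{-\psi}$, and let $\Omega$ be the interior of its support. Then $f=0$ almost everywhere off $\Omega$. We first show that
$$\int\Delta f\ge\int\Delta\hat f\quad\text{if }\Delta=e^{\chi-\beta\psi},\ \beta\ge0,\ \chi:\Omega\to\mathbb R\text{ convex}.\tag{3}$$

Put $\Delta_M=\sup_{a\le M}e^a(1+\chi-\beta\psi-a)$. These functions are nonnegative and increase to $\Delta$. If $t>0$ and $t\beta e^M\le1$, then $\psi+t\Delta_M$ is a supremum of convex functions. Comparing $\hat f$ with the density proportional to $e^{-\psi-t\Delta_M}$ gives
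$$t\int\Delta_Mf\ge-\log\int e^{-t\Delta_M}\hat f\ge\int(1-e^{-t\Delta_M})\hat f.$$
Divide by $t$, let $t\downarrow0$, and then let $M\uparrow\infty$. This proves (3). For products, (3) follows by applying its scalar case in each coordinate in turn.

Fix $r>1$, and let $Z(y)=\int_E(p(x)\hat f(y-x))^r dx$. This function is log-concave by Prékopa's theorem. Hölder's inequality on $E$, with test function $(p(x)\hat f(y-x))^{r-1}Z(y)^{1/r-1}$, gives
$$\int\|p\,f(y-\cdot)\|_r\,dy\ge\int\Delta f,\qquad \Delta(z)=\hat f(z)^{r-1}\int_Ep(x)^rZ(x+z)^{1/r-1}dx.$$

The last integral is a mixture of log-convex functions of $z$, so it is log-convex. Since $\int\Delta\hat f=\int Z^{1/r}<\infty$, it is finite almost everywhere on $\Omega$, and hence everywhere on $\Omega$. Thus (3) applies, and
$$\int\|p\,\hat f(y-\cdot)\|_r\,dy\le\int\|p\,f(y-\cdot)\|_r\,dy\le\Big(\int\|p\,f(y-\cdot)\|_\infty\,dy\Big)^{1-1/r}.$$
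The second step uses $\|g\|_r\le\|g\|_\infty^{1-1/r}\|g\|_1^{1/r}$ and Hölder's inequality in $y$. Let $r\to\infty$ and apply Fatou's lemma on the left. ■

### B. The Decoupling Principle

For a compact convex set $K$, define $w_j(K)$ by Steiner's formula
$$|K+rB|=\omega_N\sum_j\binom Njw_j(K)r^{N-j}.$$
Each $w_j$ is monotone, continuous and homogeneous of degree $j$, and it is positive exactly when $j\le\dim K$. We need two classical results for compact convex sets.

- *Alexandrov–Fenchel inequality* [19, Sec. 7.3]: if $|K+rM|=\sum_i\binom niV_ir^i$ in $\mathbb R^n$, then $V_i^2\ge V_{i-1}V_{i+1}$.
- *Rotation formula* [20, Sec. 6.1]: $\mathbb E_U|K+UM|=\omega_N\sum_k\binom Nkw_k(M)w_{N-k}(K)$.

For log-concave $F$, put $w_j(F)=\int_0^{\max F}w_j(\{F\ge t\})\,dt$, as in [14], [15]. For a log-concave density $f$, define
$$T_k(p,f)=\omega_N\binom Nkw_k(\bar p)\,w_{N-k}(f).$$
Then $T_0=1$, and $T_k>0$ exactly when $k\le d$.

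*Lemma 3:* Let $p$ be a log-concave coupling and $f$ a log-concave density.

(i) The sequence $T_k$ is log-concave.

(ii) $\bar L(p,f)\le\sum_kT_k\le(N+1)\bar L(p,f)$.

*Proof:* (i) It suffices to show that $w_j(F)/j!$ is log-concave for $F=\bar p$ and $F=f/\max f$. Write $F=e^{-\psi}$, and let $\psi_r(z)=\min_{|b|\le r}\psi(z-b)$. The compact convex set
$$K_n=\{(z,z')\in\mathbb R^N\times\mathbb R^n:|z'|\le1-\psi(z)/n\}$$
satisfies
$$\frac{|K_n+r(B\times\{0\})|}{\omega_n}=\int\Big(1-\frac{\psi_r}n\Big)_+^n\ \longrightarrow\ \int e^{-\psi_r}=\omega_N\sum_i\binom Niw_{N-i}(F)r^i$$
as $n\to\infty$. These are polynomials in $r$ of degree at most $N$, so their coefficients converge.

On the left, $i!$ times the coefficient of $r^i$ is $\omega_n^{-1}V_i\,(N+n)!/(N+n-i)!$. This is a product of log-concave sequences. Its limit $\omega_NN!\,w_{N-i}(F)/(N-i)!$ is therefore log-concave.

(ii) Let $F(y)=\max_x\bar p(x)f(y-x)$, which is log-concave with maximum $A=\max f$. For fixed $y$, consider the set of $(t,t')\in(0,A]\times(0,1]$ such that $y\in\{f\ge t\}+\{\bar p\ge t'\}$. It contains a rectangle of area $F(y)$. It lies in $\{tt'\le F(y)\}$, which has area $F(y)(1+\log(A/F(y)))$.

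Next, $\int F\log(A/F)\le N\int F$. Indeed, with the mode at the origin, $(F(y)/A)^c\ge F(cy)/A$ for $c\ge1$. Integrating and differentiating at $c=1$ gives the claim. Hence
$$L(p,f)\le\int_0^A\!\!\int_0^1\big|\{f\ge t\}+\{\bar p\ge t'\}\big|\,dt'\,dt\le(N+1)L(p,f).$$
Apply this to $p_U$ and average with the rotation formula. ■

For a density $f$ on $\mathbb R$, the gain for one Gaussian attribute is
$$h_f(s)=\int\operatorname*{ess\,sup}_x\ e^{-x^2/2s^2}f(y-x)\,dy.$$
For the data, put
$$m_k=\frac{w_k(\bar p)}{w_k(e^{-|x|^2/2})}=\frac{w_k(\bar p)}{2^{k/2}\Gamma(1+k/2)}.$$
If $X$ is Gaussian with covariance $\Sigma$, then $m_k=w_k(\Sigma^{1/2}B)$. We extend positive sequences to real indices by interpolating their logarithms linearly, and write $m(k)$, $T(k)$ for the extensions.

*Theorem 1 (**Decoupling**):* Let $p$ be a log-concave coupling, and let $f=f^{(1)}\otimes\cdots\otimes f^{(N)}$ have log-concave factors. For real $k\in[0,d]$, put
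$$D(k)=m(k)\,\inf_{s>0}\ s^{-k}\prod_{i=1}^Nh_{f^{(i)}}(s).$$
Then
$$(N+1)^{-1}D(k)\le T(k)\le(N+1)D(k),\tag{4}$$
and
$$(N+1)^{-2}\sup_kD(k)\le\bar L(p,f)\le(N+1)^2\sup_kD(k).\tag{5}$$

*Proof:* Let $\gamma_s$ be the density of $N(0,s^2\mathrm{Id})$, and let $c_j=T_j(\gamma_1,f)>0$. Then $T_j(\gamma_s,f)=c_js^j$ and $T_j(p,f)=m_jc_j$.

The density $\gamma_s$ is both rotation invariant and a product. Therefore $\bar L(\gamma_s,f)=\prod_ih_{f^{(i)}}(s)$, which we call $H(s)$. Lemma 3(ii) gives
$$H(s)\le\sum_jc_js^j\le(N+1)H(s).$$
It follows that $c(k)s^k\le(N+1)H(s)$ for all $s$.

If $k\in[j,j+1]$, take $s=c_j/c_{j+1}$. By Lemma 3(i), $c(k)s^k$ then equals the largest term of the sum, so $H(s)\le(N+1)c(k)s^k$. This proves (4). Finally, (5) follows from (4) and Lemma 3(ii). ■

*Remark 1:* Deterministic and probabilistic couplings enter (5) in the same way, through the numbers $m_k$. The index that dominates is an effective number of unknowns at the scale of the noise.

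## V. Optimal Noise Design

Theorem 1 leads us to minimize
$$\Lambda_f(\alpha)=\inf_{s>0}s^{-\alpha}h_f(s),\qquad0\le\alpha\le1,$$
over scalar densities $f$. We solve this problem first and then return to $N$ attributes.

### A. The Optimal Noise Family

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $I=\varphi\circ\Phi^{-1}$ on $(0,1)$, and $I=0$ elsewhere. For $\kappa\ge0$, consider
$$u'(t)+\kappa I(u(t))=\lambda(1-t^2),\qquad u(0)=\tfrac12,\quad u(1)=1,\tag{6}$$
where $u$ and the constant $\lambda$ are unknown. Given a solution, let $\xi=\Phi^{-1}(u)$, extended to an odd function on $(-1,1)$. Define the density
$$g_\kappa(t)\propto\exp\Big(-\kappa\int_0^t\xi\Big),\qquad|t|<1.$$
Let $v$ be its variance, and put $\alpha(\kappa)=2v/(1-v)$.

*Lemma 4:*

(i) Problem (6) has a unique solution. It satisfies $u'>0$ on $[0,1)$ and $\lambda=\lambda(\kappa)\ge3/4$. In particular, $g_\kappa$ is log-concave.

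(ii) For distinct $\kappa,\tilde\kappa>0$,
$$\lambda(\tilde\kappa)/\lambda(\kappa)>(\tilde\kappa/\kappa)^{1-\alpha(\kappa)}.\tag{7}$$

(iii) The solution is continuous in $\kappa$, and $\alpha(\cdot)$ is a decreasing homeomorphism from $[0,\infty)$ onto $(0,1]$.

*Proof:* *Existence.* By concavity and symmetry, $|I(a)-I(b)|\le I(|a-b|)$ for $|a-b|\le1/2$. Also, $\int_0^{1/2}da/I(a)=\infty$. By Osgood's criterion, the initial value problem has a unique solution, continuous in $(\kappa,\lambda)$.

For $\lambda=0$ we have $u(1)\le1/2$, and for large $\lambda$ we have $u(1)>1$. So some $\lambda$ solves (6). Integrating (6) gives
$$3/4\le\lambda\le3/4+\kappa.\tag{8}$$

On $[0,1)$ we have $u'>0$ wherever $u\notin(0,1)$. Thus $u$ cannot reach $0$, and reaching $1$ early would force $u(1)>1$. Hence $0<u<1$ on $[0,1)$. Write $g=g_\kappa$. Differentiating (6) and using $I'(u)=-\xi$ gives
$$(gu')'=-2\lambda tg.\tag{9}$$
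If $u'(t_0)\le0$, then (9) makes $u'$ negative on $(t_0,1)$, which contradicts $u(1)=1$. So $u'>0$ on $[0,1)$, and $g$ is bounded and log-concave.

*Comparison.* Define the even functions $a=u'/\lambda$ and $b=\kappa I(u)/\lambda$ from their values on $[0,1)$. Then $a+b+t^2=1$. Multiplying (9) by $t$ and integrating by parts, with $u'(1)=0$, gives
$$\int_{-1}^1ga=2v,\qquad\int_{-1}^1gb=1-3v.\tag{10}$$

Let $\kappa,\tilde\kappa>0$, and let $(\tilde u,\tilde\lambda)$ solve (6) for $\tilde\kappa$. Put $\zeta=\tilde u^{-1}\circ u$, an increasing diffeomorphism of $[0,1)$. The equation for $\tilde u$ at $\zeta(t)$ reads
$$1=a\cdot\frac{\lambda}{\tilde\lambda\zeta'}+b\cdot\frac{\tilde\kappa\lambda}{\kappa\tilde\lambda}+t^2\cdot\frac{\zeta^2}{t^2}.\tag{11}$$

Let $J(t)=\int_0^t\log\zeta'$. Jensen's inequality gives $J(t)\le t\log(\zeta/t)\le t\log(1/t)$. Apply concavity of the logarithm to (11), with weights $a,b,t^2$. Using (9), we obtain
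$$g\Big[(1-t^2)\log\frac{\tilde\lambda}\lambda-b\log\frac{\tilde\kappa}\kappa\Big]\ge g(-aJ'+2tJ)=-(gaJ)'.$$
The integral of the right side over $(0,t)$ is at least $-g(0)\,t\log(1/t)$, which tends to $0$ as $t\to1$. By (10),
$$(1-v)\log(\tilde\lambda/\lambda)\ge(1-3v)\log(\tilde\kappa/\kappa).$$

Since $(1-3v)/(1-v)=1-\alpha(\kappa)$, this is the weak form of (7). Equality forces all three ratios in (11) to equal $1$. Then $\zeta(t)=t$, $\tilde\lambda=\lambda$ and $\tilde\kappa=\kappa$, which proves (ii).

Taking $\tilde\kappa=\kappa$ and exchanging the two solutions proves uniqueness. For $\kappa=0$, uniqueness follows from (8).

*Dependence on $\kappa$.* By (7), $\log\lambda$ is strictly convex in $\log\kappa$, with subgradient $1-\alpha(\kappa)$. So $\alpha$ strictly decreases, and $\lambda$ is continuous on $(0,\infty)$. By (8), $\lambda$ is also continuous at $0$. Hence $u$, $v$ and $\alpha$ are continuous.

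At $\kappa=0$ we have $v=1/3$ and $\alpha=1$. Finally, $u'(0)>0$ gives $\lambda>\kappa/\sqrt{2\pi}$. Taking $\tilde\kappa=1$ in (7) yields $\kappa^{\alpha(\kappa)}\le\sqrt{2\pi}\lambda(1)$, so $\alpha(\kappa)\to0$ as $\kappa\to\infty$. ■

*Definition 3 (**The noise family**):* For $0<\alpha\le1$, choose $\kappa$ with $\alpha(\kappa)=\alpha$, so that $v=\alpha/(2+\alpha)$. Set
$$R=\sigma\sqrt{1+2/\alpha},\qquad f_\alpha(z)=\frac1Rg_\kappa\Big(\frac zR\Big),\qquad\Lambda(\alpha)=\sqrt{2\pi}\,v^{\alpha/2}(1-v)\lambda(\kappa)\kappa^{\alpha-1}.$$
We use $0^0=1$ and put $\Lambda(0)=1$.

The density $f_\alpha$ has mean zero and variance $vR^2=\sigma^2$. The density $f_1$ is uniform, and $\Lambda(1)=\sqrt{\pi/6}$.

*Theorem 2:* Let $f$ be a density on $\mathbb R$ with second moment at most $\sigma^2$. Then
$$\Lambda_f(\alpha)\ge\sigma^{-\alpha}\Lambda(\alpha),\qquad0\le\alpha\le1.$$
For $0<\alpha\le1$, equality holds for $f_\alpha$. For $0<\alpha<1$, it holds for no other density. As $\alpha\to0$, $f_\alpha$ converges weakly to $N(0,\sigma^2)$.

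*Proof:* *Lower bound.* By scaling, take $\sigma=1$. By Lemma 2, we may assume that $f$ is log-concave. The case $\alpha=0$ follows from $h_f\ge1$.

Let $\alpha>0$ and $s>0$. Let $\tilde u,\tilde\xi,\tilde\lambda$ correspond to $\tilde\kappa=R/s$. The substitution $y=Rt+s\tilde\xi(t)$ maps $(-1,1)$ increasingly onto $\mathbb R$. Choose $x=s\tilde\xi(t)$ in the definition of $h_f$. By (6),
$$\begin{aligned}h_f(s)&\ge\int_{-1}^1e^{-\tilde\xi^2/2}f(Rt)(R+s\tilde\xi')\,dt\\&=\sqrt{2\pi}\,\frac{\tilde\lambda}{\tilde\kappa}\int_{-R}^Rf(z)\Big(1-\frac{z^2}{R^2}\Big)dz\ \ge\ \sqrt{2\pi}\,\frac{\tilde\lambda}{\tilde\kappa}(1-v).\end{aligned}\tag{12}$$
Since $s^{-\alpha}=v^{\alpha/2}\tilde\kappa^\alpha$, it follows that
$$s^{-\alpha}h_f(s)\ge\sqrt{2\pi}\,v^{\alpha/2}(1-v)\tilde\lambda\tilde\kappa^{\alpha-1}\ge\Lambda(\alpha).$$
The last step is (7) if $\alpha<1$, and (8) if $\alpha=1$.

*Attainment.* Let $\alpha<1$, $f=f_\alpha$ and $s=s_\alpha:=R/\kappa$. The concave function $x\mapsto-x^2/2s^2+\log f(y-x)$ has derivative $-\xi/s+\kappa\xi/R=0$ at $x=s\xi(t)$. So both inequalities in (12) are equalities. For $\alpha=1$, use $h_{f_1}(s)=1+\sqrt{\pi/6}\,s$ and let $s\to\infty$.

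*Uniqueness.* Let $0<\alpha<1$, and let a log-concave $f$ give equality. The function $h_f$ is continuous by (2), and $h_f(s)\ge\max\{1,\sqrt{2\pi}\,s\max f\}$. So the infimum is attained, and (7) forces $s=s_\alpha$.

Equality in (12) shows that $f$ vanishes off $[-R,R]$, and that $x=s\xi(t)$ is a maximizer for almost every $t$. Therefore $f>0$ on $(-R,R)$ and $(\log f)'(Rt)=-\xi(t)/s$ almost everywhere. This means $f=f_\alpha$.

If a general $f$ gives equality, then $\hat f=f_\alpha$ by Lemma 2. The second moment has then not decreased, so $f=\hat f$.

*Gaussian limit.* Standard Gaussian noise has $h(s)=\sqrt{1+s^2}$. Applying the lower bound to it gives
$$h_{f_\alpha}(s_\alpha)\le\sqrt{1+s_\alpha^2},\qquad\limsup_{\alpha\to0}s_\alpha^{-\alpha}h_{f_\alpha}(s_\alpha)\le1.\tag{13}$$

Restricting $x$ to $[-cs,cs]$ and using $\max f_\alpha\ge1/\sqrt{12}$ gives $h_{f_\alpha}(s)\ge e^{-c^2/2}(1+cs/\sqrt3)$. For any $s_0>0$, this bound exceeds $1$ at $s_0$ if $c$ is small. For small $\alpha$, its product with $s^{-\alpha}$ increases on $[s_0,\infty)$. Hence (13) forces $s_\alpha\to0$.

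For smooth compactly supported $q$, the substitution $y=z+s^2q(z)$ gives, uniformly in $\alpha$ as $s\to0$,
$$h_{f_\alpha}(s)\ge\int f_\alpha e^{-s^2q^2/2}(1+s^2q')=1+\tfrac12s^2\int f_\alpha(2q'-q^2)+O(s^4).$$
By (13), every weak limit point $\mu$ satisfies $\int(2q'-q^2)d\mu\le1$. It also satisfies $\int z^2d\mu\le1$. By truncation, we may take $q(z)=z+tq_0(z)$ with $q_0$ smooth and compactly supported. Letting $t\to0$ from both sides gives $\int q_0'\,d\mu=\int zq_0\,d\mu$. This is Stein's characterization of $N(0,1)$. ■

*Remark 2:* In particular, $f_\alpha$ is the unique optimal noise for a single Gaussian attribute of variance $s_\alpha^2$. This solves a continuous case of the non-uniform prior problem mentioned in [7].

### B. Optimality When the Orientation Is Unknown

Define
$$L_\sigma^*(p)=\sup_{0\le k\le d}\ m(k)\,\sigma^{-k}\Lambda(k/N)^N.$$

*Theorem 3 (**Universality**):* For every $N$, every $\sigma>0$ and every log-concave coupling $p$, there is $\alpha\in(0,1]$ such that
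$$\frac{L_\sigma^*(p)}{(N+1)^2}\le\inf_{f\in\mathcal N_\sigma}\bar L(p,f)\le\bar L(p,f_\alpha^{\otimes N})\le(N+1)^2L_\sigma^*(p).\tag{14}$$
Any $\alpha$ for which $k=\alpha N$ maximizes $T(k)$, computed for $p$ and $f_\alpha^{\otimes N}$, has this property.

*Proof:* Let $f\in\mathcal N_\sigma$. By Lemma 2, we may assume that its factors are log-concave. Theorem 2 gives $s^{-k/N}h_{f^{(i)}}(s)\ge\sigma^{-k/N}\Lambda(k/N)$ for every $i$ and $s$. Multiplying over $i$ and using (5) proves the lower bound.

Let $\mathcal K(\alpha)\subseteq[0,d]$ be the set of maximizers of $T(k)$ for the noise $f_\alpha^{\otimes N}$. If $k=\alpha N\in\mathcal K(\alpha)$, then Lemma 3(ii), (4) and Theorem 2 give
$$\bar L(p,f_\alpha^{\otimes N})\le(N+1)T(k)\le(N+1)^2m(k)\sigma^{-k}\Lambda(\alpha)^N.\tag{15}$$
This implies the upper bound. If $0\in\mathcal K(\alpha)$ for some $\alpha$, the upper bound also holds, because then $\bar L\le N+1$ and $L^*_\sigma\ge1$.

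It remains to find $\alpha$ with $\alpha N\in\mathcal K(\alpha)$ when no $\mathcal K(\alpha)$ contains $0$. By Lemma 3(i), $\mathcal K(\alpha)$ is an interval with integer endpoints, so it lies in $[1,N]$.

Each $T_j$ is continuous in $\alpha$. Indeed, by Lemma 4, $R$ and $\max f_\alpha$ are continuous, and $\kappa\int_0^t\xi$ varies continuously with $\alpha$, locally uniformly in $t$. So for each $c\in(0,1)$, the convex set $\{f_\alpha^{\otimes N}\ge c\max f_\alpha^{\otimes N}\}$ varies continuously in the Hausdorff metric. It lies in $RQ$, and dominated convergence applies.

Consequently, the sets
$$\{\alpha\in[1/N,1]:\max\mathcal K(\alpha)\ge\alpha N\},\qquad\{\alpha\in[1/N,1]:\min\mathcal K(\alpha)\le\alpha N\}$$
are closed. They cover $[1/N,1]$ and contain $1/N$ and $1$, respectively. Hence they meet, and a common point satisfies $\alpha N\in\mathcal K(\alpha)$. ■

*Corollary 1 (**Full couplings**):* Let $X$ be a log-concave coupling with $d<N$, and let $p_b$ be the density of $bX$. For all sufficiently large $b$, (14) holds for $p_b$ with $\alpha=d/N$. Moreover, for such $b$, every scalar density $f\ne f_\alpha$ with second moment at most $\sigma^2$ satisfies
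$$\bar L(p_b,f^{\otimes N})\ge(N+1)^{-4}c^N\,\bar L(p_b,f_\alpha^{\otimes N}),$$
where $c>1$ depends only on $f$, $\alpha$ and $\sigma$.

*Proof:* Dilation multiplies $T_j$ by $b^j$, so $d\in\mathcal K(d/N)$ for large $b$. Thus (15) holds with $k=d$. Lemma 2 and (5) give $\bar L(p_b,f^{\otimes N})\ge(N+1)^{-2}m_d\Lambda_{\hat f}(\alpha)^N$. As in the proof of Theorem 2, $\hat f\ne f_\alpha$. Hence $c=\Lambda_{\hat f}(\alpha)/\Lambda_{f_\alpha}(\alpha)>1$. ■

*Remark 3:* For widely spread data, the design depends only on the fraction $d/N$ of free attributes. Every $f_\alpha$ with rational $\alpha\in(0,1)$ is therefore needed in a universal family of i.i.d. noises.

### C. Optimality When the Orientation Is Known

We now let the publisher choose all $N$ noises after seeing $U$. The main step is a continuity estimate in $U$ that is uniform over the data law. We write $\|\cdot\|_F$ for the Frobenius norm.

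*Lemma 5:* Let $\mathcal F$ be a finite set of compactly supported log-concave densities on $\mathbb R$, each positive near $0$. There is $C=C(\mathcal F)$ with the following property. If $p$ is a log-concave coupling, $f$ is a product of members of $\mathcal F$, and $\|U-U'\|_F\le\rho\sqrt N$ with $0<\rho\le2$, then
$$L(p_{U'},f)\le(N+1)e^{C\rho^{2/5}N}L(p_U,f).$$

*Proof:* Choose $R_0,r>0$ and $b\ge1$ so that each member of $\mathcal F$ vanishes off $[-R_0,R_0]$ and is at least $1/b$ times its maximum on $[-r,r]$. Put $W=U'U^{-1}$, $A=W^{-1}-\mathrm{Id}$ and $\tau=\rho^{2/5}$. Then $L(p_{U'},f)=L(p_U,f\circ W)$ and $\|A\|_F\le\rho\sqrt N$.

Cover the ellipsoid $\mathcal E=A(R_0\sqrt NB)$ by a randomly translated grid of cubes of side $\ell=2\tau r$. The expected number of cubes that meet $\mathcal E$ is
$$\ell^{-N}\big|\mathcal E+[0,\ell]^N\big|=\sum_{S\subseteq\{1,\dots,N\}}\ell^{-|S|}\,|P_S\mathcal E|,$$
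where $P_S$ is the coordinate projection and the empty set contributes $1$.

Let $a_i$ be the lengths of the rows of $A$, so that $\sum a_i\le\rho N$. For $|S|=j$, Hadamard's inequality gives $|P_S\mathcal E|\le\omega_j(R_0\sqrt N)^j\prod_{i\in S}a_i$. Since $\omega_j\le(2\pi e/j)^{j/2}$, the terms with $|S|=j\ge1$ total at most
$$\frac{\omega_j}{j!}\Big(\frac{R_0\rho N^{3/2}}\ell\Big)^j\le\Big(\frac{C_1(\rho/\tau)^{2/3}N}{j}\Big)^{3j/2}\le e^{C_2\tau N}.$$
Here we used $(\rho/\tau)^{2/3}=\tau$ and $(x/j)^j\le e^x$. So some cover has a set $\mathcal C$ of at most $(N+1)e^{C_2\tau N}$ centers.

Suppose that $f(Wz)>0$, and put $z'=Wz$. Then $z=z'+Az'=z'+c+\tau e$ for some $c\in\mathcal C$ and $e\in rQ$. Log-concavity gives
$$f\Big(\frac{z-c}{1+\tau}\Big)\ge f(z')^{1/(1+\tau)}f(e)^{\tau/(1+\tau)}\ge b^{-\tau N}f(z').$$
Thus $f\circ W\le b^{\tau N}\sum_{c\in\mathcal C}f((\cdot-c)/(1+\tau))$. Sublinearity, translation invariance and (2) finish the proof. ■

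*Theorem 4:* For every $\eta>0$ there is $N_0(\eta)$ such that the following holds for all $N\ge N_0$, all $\sigma>0$ and all log-concave couplings $p$. Let $\alpha$ satisfy (14). With probability at least $1-e^{-\eta N/2}$ over $U$,
$$e^{-\eta N}L_\sigma^*(p)\le\inf_{f\in\mathcal N_\sigma}L(p_U,f)\le L(p_U,f_\alpha^{\otimes N})\le e^{\eta N}L_\sigma^*(p).\tag{16}$$

*Proof:* By (14) and Markov's inequality, the upper bound fails with probability at most $(N+1)^2e^{-\eta N}$. For the lower bound, take $\sigma=1$.

*Step 1: finitely many noises suffice.* Let $\mathcal L$ be the class of log-concave densities on $\mathbb R$ with mean $0$ and variance $1$. It is compact under weak convergence. Weak convergence in $\mathcal L$ implies uniform convergence on compact subsets of the interior of the limit's support, by [21, Proposition 2] and concavity of the log-densities.

Given $g\in\mathcal L$, choose a compact interval in the interior of its support that has mass greater than $e^{-\eta}$ and contains $0$ in its interior. Let $g^\circ$ be the normalized restriction of $g$ to this interval. Every member of $\mathcal L$ near $g$ is at least $e^{-\eta}g^\circ$. By compactness, there is a finite family $\mathcal F$ of such restrictions for which every member of $\mathcal L$ dominates $e^{-\eta}g^\circ$ for some $g^\circ\in\mathcal F$. Members of $\mathcal F$ have second moment at most $e^\eta$.

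Take any $f\in\mathcal N_1$. Project its factors as in Lemma 2, center them, and add Gaussian noise to bring each variance to $1$. The factors now lie in $\mathcal L$, and no gain has increased. So there is a product $f^\circ$ of members of $\mathcal F$ with
$$L(p_U,f)\ge e^{-\eta N}L(p_U,f^\circ)\quad\text{for all }U.\tag{17}$$

*Step 2: concentration.* We use the Gromov–Milman inequality on $SO(N)$ [22, Ch. 5]. If $\Pr(S)\ge1/2$, then $U$ is farther than $t$ from $S$ in Frobenius norm with probability at most $2e^{-c_0Nt^2}$, where $c_0>0$ is absolute.

Fix $f^\circ$, and let $M$ be a median of $Y=\log L(p_U,f^\circ)$. Apply Lemma 5 with $C\rho^{2/5}\le\eta/2$, and take $t=\rho\sqrt N$. For large $N$,
$$\Pr\{|Y-M|>\eta N\}\le4e^{-c_0\rho^2N^2}.$$
Lemma 5 with $\rho=2$ also gives $Y\le M+C'N$ for all $U$. Hence $\bar L(p,f^\circ)=\mathbb Ee^Y\le2e^{M+\eta N}$ for large $N$.

*Step 3: union bound.* Outside an event of probability $4|\mathcal F|^Ne^{-c_0\rho^2N^2}$, every $f^\circ$ satisfies
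$$L(p_U,f^\circ)\ge\tfrac12e^{-2\eta N}\bar L(p,f^\circ)\ge\frac{e^{-2\eta N}}{2(N+1)^2}L^*_{e^{\eta/2}}(p)\ge e^{-3\eta N}L_1^*(p).$$
Here we used Theorem 3 and $L^*_{e^{\eta/2}}\ge e^{-\eta N/2}L_1^*$. With (17), this is the lower bound with $4\eta$ in place of $\eta$. Run the argument with $\eta/4$. All constants depend only on $\eta$, and the two failure probabilities total at most $e^{-\eta N/2}$ for large $N$. ■

For Gaussian data, the accuracy can stay fixed as $N$ grows, and the competing noises may be discrete.

*Corollary 2 (**Fixed accuracy**):* Let $X$ be Gaussian, possibly singular, with all nonzero covariance eigenvalues at least $\nu^2$. Let $U$ satisfy (16). For every $\varepsilon>0$ and every noise law $\mu$ with independent coordinates and $\mathbb E\theta_i^2\le\sigma^2$,
$$\frac1N\log\frac{\delta_\varepsilon(p_U,f_\alpha^{\otimes N})}{\delta_\varepsilon(p_U,\mu)}\le2\eta+2\Big(\frac\varepsilon\sigma\Big)^{2/3}+\frac{\varepsilon^2}{2\nu^2}.$$

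*Proof:* Add independent Laplace noise of scale $b$ to each coordinate of $\mu$. This cannot increase $\delta_\varepsilon$. The resulting density $f$ satisfies $f(y+z)\ge e^{-N\varepsilon/b}f(y)$ for $z\in\varepsilon Q$. If $z$ is also parallel to the support of $p_U$, then
$$p_U(a+z)+p_U(a-z)\ge2e^{-N\varepsilon^2/2\nu^2}p_U(a).$$
The left side of (1) therefore gives
$$\delta_\varepsilon(p_U,\mu)\ge e^{-N\varepsilon/b-N\varepsilon^2/2\nu^2}V_\varepsilon(\max p)L(p_U,f).$$

We have $f\in\mathcal N_{c\sigma}$ with $c^2=1+2b^2/\sigma^2$. By Lemma 2, (2) and (16),
$$L(p_U,f)\ge c^{-N}\inf_{\tilde f\in\mathcal N_\sigma}L(p_U,\tilde f)\ge e^{-Nb^2/\sigma^2-2\eta N}L(p_U,f_\alpha^{\otimes N}).$$
Use the right side of (1) for $f_\alpha^{\otimes N}$, and set $b=(\varepsilon\sigma^2)^{1/3}$. ■

## VI. Comparison of Noise Distributions

The comparisons in this section come from closed forms rather than simulation.

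### A. Uniform and Gaussian Noise

Take $\sigma=1$, and let $H_2$ be the binary entropy in nats. Minimizing $s^{-\alpha}h_f(s)$ gives
$$\Lambda_{\rm unif}(\alpha)=e^{H_2(\alpha)}(\pi/6)^{\alpha/2},\qquad\Lambda_{\rm Gauss}(\alpha)=e^{H_2(\alpha)/2}.$$

**TABLE II. Per-Attribute Factors $\Lambda_f(\alpha)$ (Smaller Is Better)**

| $\alpha=d/N$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Uniform | 1.62 | 1.70 | 1.38 | 1.03 |
| Gaussian | 1.32 | 1.41 | 1.32 | 1.18 |

By Theorem 2, $f_\alpha$ strictly improves on both noises in every column. In the setting of Corollary 1 with $d=N/2$, uniform noise has at least $(1.2)^N/(N+1)^4$ times the averaged gain of $f_{1/2}$.

*Remark 4:* Some orientations must be excluded from Theorem 4. Let $X$ be uniform on an axis-parallel box with sides $\ell_i\ge0$. For log-concave factors, $L=\prod_i(1+\ell_i\max f^{(i)})$, which uniform noise minimizes. If half the sides are very long and the others vanish, $f_{1/2}$ is exponentially worse than uniform noise in this orientation.

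### B. Dependent Noise

If the noises may be dependent, the same analysis supports the disk-shaped noise of [1] in every dimension.

*Proposition 1:* Let $f_B$ be uniform on $\sigma\sqrt{N+2}\,B$. For every log-concave coupling $p$ and every density $f$ with $\mathbb E|\theta|^2\le N\sigma^2$, we have $\bar L(p,f_B)\le(N+1)\bar L(p,f)$.

*Proof:* By Lemma 2, assume that $f$ is log-concave. Define $r(t)$ by $|\{f\ge t\}|=\omega_Nr(t)^N$, and let $\langle\cdot\rangle$ denote the mean under the probability measure $\omega_Nr(t)^Ndt$. Centered balls minimize the second moment among sets of given volume, so $\langle r^2\rangle\le(N+2)\sigma^2$.

The Alexandrov–Fenchel inequality gives $w_j(\{f\ge t\})\ge r(t)^j$. By Jensen's inequality,
$$\omega_Nw_{N-k}(f)\ge\langle r^{-k}\rangle\ge\langle r^2\rangle^{-k/2}\ge\omega_Nw_{N-k}(f_B).$$
So $T_k(p,f)\ge T_k(p,f_B)$ for all $k$, and Lemma 3(ii) applies. ■

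## VII. Conclusion

For log-concave data in generic orientation, we determined the least averaged disclosure gain of independent noise within a polynomial factor. One family of densities attains it for every such data law. In high dimension, the same family has the optimal exponent for most individual orientations. Uniform and Gaussian noise are its two extremes.

Three questions remain open. We do not know the best independent noise against the worst orientation. Nonlinear equality couplings are not log-concave and are not covered. Finally, Corollary 2 bounds the loss at a fixed accuracy but does not identify the optimum when $\varepsilon$ is comparable to $\sigma$.

## References

[1] M. Sun, C. Zhao, J. He, P. Cheng, and D. E. Quevedo, "Privacy-preserving correlated data publication: Privacy analysis and optimal noise design," *IEEE Trans. Netw. Sci. Eng.*, doi:10.1109/TNSE.2020.3044590.

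[2] J. He, L. Cai, and X. Guan, "Preserving data-privacy with added noises: Optimal estimation and privacy analysis," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[3] J. He, L. Cai, C. Zhao, P. Cheng, and X. Guan, "Privacy-preserving average consensus: Privacy analysis and algorithm design," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, no. 1, pp. 127–138.

[4] G. Smith, "On the foundations of quantitative information flow," in *Proc. FoSSaCS*, 2009.

[5] I. Issa, A. B. Wagner, and S. Kamath, "An operational approach to information leakage," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, 2020.

[6] I. Issa, A. R. Esposito, and M. Gastpar, "Generalization error bounds for noisy, iterative algorithms via maximal leakage," in *Proc. COLT*, 2023.

[7] J. Pääkkönen, "Uniform noise minimises maximal leakage under an absolute-moment budget: A Hartley-type law," arXiv:2612.01399, 2026.

[8] J. Pääkkönen, "Optimal additive integer masks for one-guess vulnerability under an absolute-moment budget," arXiv:2611.16066, 2026.

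[9] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," *Automatica*, vol. 99, 2019.

[10] S. N. Diggavi and T. M. Cover, "The worst additive noise under a covariance constraint," *IEEE Trans. Inf. Theory*, vol. 47, no. 7, 2001.

[11] D. Guo and S. Verdú, "Randomly spread CDMA: Asymptotics via statistical physics," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, 2005.

[12] D. Bean, P. J. Bickel, N. El Karoui, and B. Yu, "Optimal M-estimation in high-dimensional regression," *Proc. Natl. Acad. Sci. USA*, vol. 110, no. 36, 2013.

[13] L. Dümbgen, R. Samworth, and D. Schuhmacher, "Approximation by log-concave distributions, with applications to regression," *Ann. Statist.*, vol. 39, no. 2, 2011.

[14] S. G. Bobkov, A. Colesanti, and I. Fragalà, "Quermassintegrals of quasi-concave functions and generalized Prékopa–Leindler inequalities," arXiv:1210.6364, 2012.

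[15] V. Milman and L. Rotem, "Mixed integrals and related inequalities," *J. Funct. Anal.*, vol. 264, no. 2, 2013.

[16] P. McMullen, "Inequalities between intrinsic volumes," *Monatsh. Math.*, vol. 111, 1991.

[17] M. Lotz and J. A. Tropp, "Sharp phase transitions in Euclidean integral geometry," arXiv:2208.13919, 2022.

[18] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv preprint, 2023.

[19] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press, 2014.

[20] R. Schneider and W. Weil, *Stochastic and Integral Geometry*. Springer, 2008.

[21] M. Cule and R. Samworth, "Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density," *Electron. J. Statist.*, vol. 4, 2010.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.
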